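\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\un}{\mathrm{u}}
\newcommand{\pn}{\mathrm{pn}}
\newcommand{\pu}{\mathrm{pu}}
\newcommand{\nun}{\mathrm{nu}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\hD}{\widehat{\Delta}}
\newcommand{\hE}{\widehat{\mathbb{E}}}

\title{Sharp Comparisons of the Learning Curves of\\
Positive-Unlabeled and Positive-Negative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

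\begin{abstract}
Niu et al.\ (2016) ranked the risk minimizers of PN, PU and NU learning, which use \emph{positive}~(P), \emph{negative}~(N) and \emph{unlabeled}~(U) data, by their upper bounds. We determine how far the actual estimation errors can differ on one fixed problem. Let the sample sizes be proportional to $n$, let the class have VC dimension $d$, and let the covariances of two risk estimators have relative condition number $\kappa$. If one minimizer converges at rate $n^{-\rho}$ with $\rho<1$ and the other at rate $n^{-\rho'}$, we prove that
\[ \rho'-\tfrac12\le\big(1+2d(\kappa-1)\big)\big(\rho-\tfrac12\big), \]
and we show by examples that the factor cannot be improved. Constant ratios of sample sizes can therefore change the \emph{exponent} of a learning curve. Doubling the U data can slow PU learning from any polynomial rate to nearly $n^{-1/2}$. Given infinite U data, the three minimizers can have any three exponents above $1/2$, already in VC dimension three.
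\end{abstract}

%-------------------------------------------------------------------------
\section{Introduction}

When the class prior $\pi$ is known, the risk of a binary classifier has an unbiased estimator from any two of P, N and U data \citep{christo14}. Niu et al.\ \citep{niu16} bounded the estimation errors of the three resulting minimizers. With sample sizes $n_+$, $n_-$ and $n_\un$, their PU bound is below their PN bound exactly when
\begin{equation}
  \label{eq:niu}
  \pi/\sqrt{n_+}+1/\sqrt{n_\un}<(1-\pi)/\sqrt{n_-}.
\end{equation}
For $n_\un=\infty$, one of the PU and NU bounds is the smallest, apart from a single value of $n_+/n_-$. This ranking has since been used to choose between methods \citep{sakai17}. All three bounds are of order $n^{-1/2}$, however, and a minimizer often converges faster. We ask what the error of one minimizer implies about the error of another.

\paragraph{Problem settings}
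We use the two-sample setting and the minimizers of \citep{niu16}. The distribution and the function class stay fixed while the sample sizes grow in proportion to $n$. We also allow $n_\un=\infty$. The object of study is the \emph{learning curve}, that is, the expected estimation error as a function of $n$.

Earlier results do not compare these curves. The lower bounds for PU learning in \citep{mansouri25} are for the worst distribution. The variance comparisons in \citep{sakai17,hirose26} concern the risk estimators. For ordinary empirical risk minimization, the rates that a class guarantees on all fixed distributions are classified in \citep{hanneke25}. It is also known that the error can lie far below localized upper bounds \citep{bartlett06}, that several risk minimizers can cause slow rates at nearby distributions \citep{lecue10}, and that learning curves need not be monotone \citep{loog19}.

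\paragraph{Contributions}
For overlapping classes and proportional sample sizes, the covariances of the three risk estimators agree up to constant factors. One might expect the three curves to have the same exponent. This is false, and we find the inequality that holds instead.
\begin{itemize}
  \item Finite-sample case: Above the level $1/n$ and up to logarithms, the $\sqrt n$-scaled error of one minimizer is at least the power $1+2d(\kappa-1)$ of that of another (Theorem~\ref{thm:main}). No margin condition is assumed, and the best classifier need not be unique.
  \item Asymptotic case: This power is optimal for every $d$ (Theorem~\ref{thm:tight}). If $d$ is unrestricted or $n_\un=\infty$, the exponents can be prescribed freely, apart from degenerate sample proportions (Theorem~\ref{thm:free}).
\end{itemize}
For instance, whenever \eqref{eq:niu} favors PU learning, there is a problem of VC dimension one on which PN learning has error $n^{-1+o(1)}$ and PU learning has error $n^{-4/7+o(1)}$. Hence the comparison of bounds in \citep{niu16} cannot be upgraded to a comparison of errors, even with a loss of logarithmic factors. We know of no earlier example in which the polynomial rate of risk minimization over a fixed VC class depends on a constant ratio of sample sizes.

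\paragraph{Organization}
Section~\ref{sec:setting} defines the estimators and computes their covariances. Section~\ref{sec:main} states the comparisons, and Section~\ref{sec:examples} constructs the examples. The longer proofs are in Appendix~\ref{sec:proofs}.

%-------------------------------------------------------------------------
\section{Risk estimators and their covariances}
\label{sec:setting}

Fix $\pi\in(0,1)$, class-conditional densities $p_\pm$ and the marginal $p=\pi p_++(1-\pi)p_-$. Write $\bE_+,\bE_-,\bE_\un$ for the three expectations, and $\hE_+,\hE_-,\hE_\un$ for averages over three independent samples. The loss is nonnegative and satisfies $\ell(t,+1)+\ell(t,-1)=1$. Examples are the zero-one loss and the scaled ramp loss $\max\{0,\min\{1,(1-ty)/2\}\}$, which agree on $\pm1$-valued functions. Let $g^*$ be any minimizer of the risk $R$ in a class $\cG$, and put
\[ f_g(x)=\ell(g(x),-1)-\ell(g^*(x),-1),\qquad
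   \Delta(g)=R(g)-R(g^*)=(1-\pi)\bE_-f_g-\pi\bE_+f_g. \]
Up to terms free of $g$, the risk estimators of \citep{niu16} are the following unbiased estimators of $\Delta(g)$:
\[ \hD_\pn=(1-\pi)\hE_-f_g-\pi\hE_+f_g,\qquad
   \hD_\pu=\hE_\un f_g-2\pi\hE_+f_g,\qquad
   \hD_\nun=2(1-\pi)\hE_-f_g-\hE_\un f_g. \]

A \emph{design} $D$ is one of these estimators together with positive integers $a_+,a_-,a_\un$. Its sample sizes are $n_+=a_+n$, $n_-=a_-n$ and $n_\un=a_\un n$. We allow $a_\un=\infty$, which means $\hE_\un=\bE_\un$. Let $\hat g$ be any rule that minimizes the estimator over $\cG$, exactly or within $1/n$. Its learning curve and its \emph{exponent} are
\[ \cE_D(n)=\bE[\Delta(\hat g)],\qquad
   \rho_D=\liminf_{n\to\infty}\frac{\ln(1/\cE_D(n))}{\ln n}. \]

The process $S_n(g)=n(\Delta(g)-\hD(g))$ is a sum of $n$ i.i.d.\ centered terms bounded by $6$. Each term is linear in $f_g$, so its variance is a quadratic form $\Sigma_D$ on the span of $\{f_g\}$. By the law of total variance,
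\[ \Sigma_D=v_+Q_++v_-Q_-+v_0Q_0, \]
where $Q_+(f)=\pi\Var_+f$, $Q_-(f)=(1-\pi)\Var_-f$ and $Q_0(f)=\pi(1-\pi)(\bE_+f-\bE_-f)^2$. The coefficients are in Table~\ref{tab:weights}. We call $v=(v_+,v_-)$ the \emph{weight vector} of $D$.

\begin{table}[h]
  \centering
  \caption{Coefficients of $\Sigma_D$.}
  \label{tab:weights}
  \begin{tabular}{cccc}
    \toprule
    & $v_+$ & $v_-$ & $v_0$\\
    \midrule
    PN & $\pi/a_+$ & $(1-\pi)/a_-$ & $0$\\
    PU & $4\pi/a_++1/a_\un$ & $1/a_\un$ & $1/a_\un$\\
    NU & $1/a_\un$ & $4(1-\pi)/a_-+1/a_\un$ & $1/a_\un$\\
    \bottomrule
  \end{tabular}
\end{table}

\paragraph{On the condition number}
Two designs have \emph{condition number at most $\kappa\ge1$} if, for some $c>0$,
\begin{equation}
  \label{eq:kappa}
  (c/\kappa)\,\Sigma_D\le\Sigma_{D'}\le c\,\Sigma_D .
\end{equation}
For positive weight vectors $v$ and $v'$, let
\[ \kappa_0=\max\Big\{\frac{v_+v'_-}{v_-v'_+},\ \frac{v_-v'_+}{v_+v'_-}\Big\}. \]
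Like \eqref{eq:niu}, this number involves only $\pi$ and the sample sizes. Let $\chi$ be the least constant with $Q_0\le\chi(Q_++Q_-)$ on the span. It is finite whenever the classes overlap. Indeed, integrating $(\bE_+f-\bE_-f)^2\le2(f-\bE_+f)^2+2(f-\bE_-f)^2$ against $\min\{p_+,p_-\}$ gives $\chi\le2/\int\min\{p_+,p_-\}$.

For common finite sample sizes, Table~\ref{tab:weights} gives the following.
\begin{itemize}
  \item PU against NU: \eqref{eq:kappa} always holds with $\kappa=\kappa_0=(1+4\pi n_\un/n_+)(1+4(1-\pi)n_\un/n_-)$.
  \item PU against PN: \eqref{eq:kappa} holds with $\kappa=(1+\chi)\kappa_0$, where $\kappa_0$ is the larger of $(1-\pi)(n_++4\pi n_\un)/(\pi n_-)$ and its reciprocal. NU against PN is symmetric.
\end{itemize}
For any two designs with positive weights, $\kappa=(1+\chi)^2\kappa_0$ works, because $v_0\le\min\{v_+,v_-\}$.

%-------------------------------------------------------------------------
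\section{Theoretical comparisons based on learning curves}
\label{sec:main}

We make the usual measurability assumptions. We also assume that there are $A,\gamma\ge1$ such that, for every probability measure $q$ and every $0<\epsilon\le1$,
\begin{equation}
  \label{eq:entropy}
  \{f_g\mid g\in\cG\}\text{ is covered by at most }(A/\epsilon)^\gamma\text{ balls of radius }\epsilon\text{ in }L_2(q).
\end{equation}
This implies the Rademacher condition of \citep{niu16}. A class of $\pm1$-valued functions of VC dimension $d\ge1$ satisfies \eqref{eq:entropy} with $\gamma=2d$ \citep{haussler95}. Throughout, $L=\ln n$.

\subsection{Finite-sample comparisons}

Our first main result bounds each learning curve from below by any other (see Appendix~\ref{sec:proofs} for the proof).

\begin{theorem}[Lower bound]
  \label{thm:main}
  Assume \eqref{eq:kappa} and \eqref{eq:entropy}. There are $C$ and $n_0$, depending only on $A,\gamma,\pi,c,\kappa$ and the two designs, such that for every $n\ge n_0$ with $\cE_D(n)\ge L^{13}/n$,
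  \[ \sqrt n\,\cE_{D'}(\lceil cn/4\rceil)\ \ge\ L^{-C}\big(\sqrt n\,\cE_D(n)\big)^{1+\gamma(\kappa-1)}. \]
\end{theorem}

Applying this along a subsequence that attains $\rho_D$ gives the inequality for exponents.

\begin{corollary}
  \label{cor:exp}
  Let $\cG$ be $\pm1$-valued with VC dimension at most $d$, and assume \eqref{eq:kappa}. If $\rho_D<1$, then
  \[ \rho_{D'}-\tfrac12\le\big(1+2d(\kappa-1)\big)\big(\rho_D-\tfrac12\big). \]
\end{corollary}

Read in the other direction, this improves the bounds of \citep{niu16}. If the classes overlap and one of the three minimizers beats $n^{-1/2}$ by a power of $n$, then for finite $a_\un$ so do the other two, by an explicit power.

\subsection{Asymptotic comparisons}

Our second main result is that no more can be said. A \emph{VC problem} is a pair of densities $p_\pm$ and a class of $\pm1$-valued functions of finite VC dimension, with the zero-one or scaled ramp loss. The next two theorems hold for every $\pi$ and for every choice of minimizers. They are proved in Section~\ref{sec:examples}.

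\begin{theorem}[Tightness]
  \label{thm:tight}
  Let $D$ and $D'$ have positive weight vectors, and let $d\ge1$. Suppose that $\frac12<\rho<1$ and
  \[ \rho-\tfrac12\ \le\ \rho'-\tfrac12\ \le\ \big(1+2d(\kappa_0-1)\big)\big(\rho-\tfrac12\big). \]
  Then there is a VC problem of dimension at most $d$, with $\chi$ as small as desired, on which $\cE_D(n)=n^{-\rho+o(1)}$ and $\cE_{D'}(n)=n^{-\rho'+o(1)}$.
\end{theorem}

For PU against NU, Corollary~\ref{cor:exp} and Theorem~\ref{thm:tight} determine all possible pairs of exponents whose smaller member lies in $(\frac12,1)$. For PU or NU against PN, they do so in the limit $\chi\to0$. Condition \eqref{eq:niu} forces $n_\un>n_-/(1-\pi)^2$, and hence $\kappa_0>4$ for PU against PN. Taking $d=1$, $\rho=4/7$ and $\rho'=1$ gives the example in the introduction.

\begin{theorem}[Arbitrary rates]
  \label{thm:free}
  Let $D_1,\dots,D_J$ be designs, no two of which have proportional weight vectors. For any $\rho_1,\dots,\rho_J\in(\frac12,\infty)$, there is one VC problem on which $\cE_{D_j}(n)=n^{-\rho_j+o(1)}$ for all $j$. For PN, PU and NU learning with $a_\un=\infty$ and any $a_+,a_-$, VC dimension three suffices.
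\end{theorem}

Thus, given infinite U data, PN learning can have exponent $100$ while both PU and NU learning have exponent $0.51$, whatever $\pi$ and $n_+/n_-$ are. PU designs that differ only in $a_\un$ are also covered. The exponent of PU learning can therefore move up and down in any prescribed way as $n_\un$ runs through $n,2n,\dots,Jn$.

\subsection{Remarks}

Theorem~\ref{thm:main} rests on two lemmas about a softened choice among $N$ candidates. For offsets $b\in\bR^N$ and a temperature $\delta>0$, the \emph{Gibbs weights} are
\[ w_j(x)=e^{(x_j-b_j)/\delta}\Big/\sum\nolimits_{i=1}^Ne^{(x_i-b_i)/\delta},\qquad x\in\bR^N. \]
They sum to one and each is log-concave. The first lemma says that less Gaussian noise cannot make a candidate much less likely.

\begin{lemma}
  \label{lem:harnack}
  Let $Z\sim\cN(0,\Sigma)$ and $Z'\sim\cN(0,\Sigma')$ with $\Sigma/\kappa\preceq\Sigma'\preceq\Sigma$. Then $\bE w_j(Z')\ge(\bE w_j(Z))^\kappa$.
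\end{lemma}

This is a short consequence of Pr\'ekopa's theorem \citep{prekopa73} and the Euclidean case of Hamilton's gradient estimate \citep{hamilton93}, and we do not claim it as new. The second lemma passes between samples and Gaussians.

\begin{lemma}
  \label{lem:clt}
  For every $B>0$ there is $n_0$ such that the following holds for $n\ge n_0$. Let $S$ be a sum of $n$ i.i.d.\ centered vectors in $[-6,6]^N$, each with covariance $\Sigma$, where $N\le n^B$. Let $Z_t\sim\cN(0,t\Sigma)$, $\eta=L^{-4}$ and $\delta\ge L^9$. Then for all $b$ and $j$,
  \[ \bE w_j(S)\le2\,\bE w_j(Z_{(1-\eta)n})+n^{-B},\qquad
     \bE w_j(Z_{(1+\eta)n})\le2\,\bE w_j(S)+n^{-B}. \]
\end{lemma}

Gaussian approximation through a softened maximum is a standard method \citep{chatterjee05,cck14}. The plain third-derivative estimate has additive error of order $n/\delta^3$, so it needs $\delta\gg n^{1/3}$ and loses small probabilities. Lemma~\ref{lem:clt} is multiplicative, works at polylogarithmic temperature and assumes nothing about $\Sigma$. Its proof expands a shifted Gibbs weight into log-concave terms, so that a tiny change of variance absorbs the Taylor remainder.

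Neither \eqref{eq:entropy} nor a threshold near $1/n$ can be dropped from Theorem~\ref{thm:main}. Both failures come from the negative empirical risk observed in \citep{kiryo17}. Take exact minimizers, $a_\un=\infty$ and $p_+$ uniform on $(0,1)$. Let all $g$ agree on N data, and let $g^*$ have no loss on P data. Then $\kappa=1$ for PU against PN. With $R_+$ and $\widehat R_+$ the true and empirical losses on P data, we have $\hD_\pu=2\pi\widehat R_+-\pi R_+\ge-\Delta$. Hence $\cE_\pu\ge-\bE\min_g\hD_\pu(g)$.
\begin{itemize}
  \item Let $g_t$, $0\le t\le1$, have loss $(1\{x<t\}+t/4)/2$ on P data. Then $\cE_\pn=0$. Taking $t$ to be the smallest P point gives $\cE_\pu\ge3\pi/(8n_++8)$.
  \item Take the ramp loss and hyperplanes $(w_0,w)$ of norm at most $\sqrt2$, with features $(1,1\{x>1/4\}e_x)$ on P data, where the $e_x$ are orthonormal. This class is admitted in \citep{niu16}. Since $w$ has countable support, $R_+=\ell(w_0,+1)$. One P point in $(0,1/4]$ forces $w_0\ge1$ in PN learning, so $\cE_\pn\le(3/4)^{n_+}$. Taking $w_0=1-n_+^{-1/2}$ and $w=n_+^{-1/2}\sum_ie_{x_i}$ gives $\cE_\pu\ge\pi/(4\sqrt{n_+})$.
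\end{itemize}

%-------------------------------------------------------------------------
\section{Examples}
\label{sec:examples}

In our examples the minimizer walks down a tree, guided only by sampling noise. It makes an error only if it gets deep enough to miss a small penalty. The design sets the odds of continuing at each level, and these odds multiply to a power of $n$. The hierarchy of noise scales is like that of Derrida's generalized random energy model \citep{derrida85}.

\paragraph{The class}
In an infinite rooted tree, let each inner node of depth $k-1$ have $2^k$ \emph{go edges}, which end in inner nodes, and $2^k$ \emph{stop edges}, which end in leaves. These edges have \emph{level} $k$. At each inner node, one stop edge is a \emph{trap}. Take $d$ copies of the tree.

Every edge $e$ of every copy owns two \emph{twin} input points $e^+$ and $e^-$. A trap also owns a point $e^\circ$. Let $g_0(e^-)=-1$ for all $e$, and $g_0=+1$ elsewhere. A member of $\cG$ chooses one root-to-leaf path in each copy, all of the same length, and flips $g_0$ at the points owned by the chosen edges.

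Two points of one copy are never shattered. If their edges lie on a common path, the deeper point (or either point, for equal edges) is never flipped alone. Otherwise they are never flipped together. So the VC dimension is at most $d$.

\paragraph{The distribution}
Fix $s\in(0,\frac12)$ and vectors $\xi_k,\zeta_k\in[0,\infty)^2$ that depend only on the parity of $k$. For a small $m_0>0$, put
\[ m_k=m_0\,2^{-k(k+3)/2},\qquad t_k=m_k^{1/2+1/(4s)}\le m_k. \]
At level $k$, let the pair $(\Pr[X=x,Y=+1],\Pr[X=x,Y=-1])$ be $m_k\xi_k/2$ for each twin of a go edge, $m_k\zeta_k/2$ for each twin of a stop edge, and $(t_k,0)$ for $e^\circ$. A copy has $2^{1+k(k+1)/2}$ edges of level $k$, so the total mass used is $O(m_0)$. The remaining mass of both classes is placed anywhere off the trees. To obtain densities, replace the points by disjoint intervals.

Flipping two twins leaves the risk unchanged. Hence $\Delta(g)=jt_k$ if $g$ has length $k$ and uses $j$ traps. Every $f$ in the span of $\{f_g\}$ vanishes off the trees, so $(\bE_\pm f)^2\le O(m_0)\,\bE_\pm f^2$ and $\chi=O(m_0)$.

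\begin{lemma}
  \label{lem:tree}
  Let $D$ have weight vector $v$, with $\langle v,\xi_k\rangle>0$ and $\langle v,\zeta_k\rangle>0$. Put $\tau_k=\langle v,\zeta_k\rangle/\langle v,\xi_k\rangle$. Then $\cE_D(n)=n^{-\rho+o(1)}$, where
  \[ \rho=\tfrac12+s+ds\,\big[(\tau_1-1)_++(\tau_2-1)_+\big]. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By symmetry, assume $v'_-/v'_+=\kappa_0v_-/v_+$. Take $s=\rho-\frac12$, $\xi_k=(1,0)$ and $\zeta_k=(0,\theta v_+/v_-)$ with $\theta\in[1/\kappa_0,1]$. For $D$ we have $\tau_k=\theta\le1$, so its exponent is $\rho$. For $D'$ we have $\tau_k=\theta\kappa_0$, so its exponent is $\frac12+s(1+2d(\theta\kappa_0-1))$. As $\theta$ varies, this covers the stated range.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
For $0<\epsilon<1$, let $q_i=(\epsilon v_++v_-)/(v_++\epsilon v_-)$, computed from the weights of $D_i$. These numbers are positive and distinct. For each $j$, build the problem above with $s=\min\{\rho_j-\frac12,\frac14\}$ and
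\[ \xi_1=(1,\epsilon),\quad \zeta_1=\frac{T}{q_j}(\epsilon,1),\quad
   \xi_2=(\epsilon,1),\quad \zeta_2=Tq_j(1,\epsilon),\quad
   T=1+\frac{\rho_j-\frac12-s}{2ds}. \]
On it, $D_i$ has $\tau_1=Tq_i/q_j$ and $\tau_2=Tq_j/q_i$. So $D_j$ has exponent $\rho_j$, and $D_i$ with $i\ne j$ has exponent at least $ds(\max\{q_i/q_j,q_j/q_i\}-1)$. This exceeds $\rho_i$ if $d$ is large. For the three designs with $a_\un=\infty$, we have $q_\pu=\epsilon$ and $q_\nun=1/\epsilon$, while $q_\pn$ has a finite positive limit as $\epsilon\to0$. In that case $d=1$ and a small $\epsilon$ suffice.

Place the $J$ problems on disjoint sets, with $m_0$ small, and take the product class. Its VC dimension is at most $Jd$. Both $\Delta$ and $\hD$ are sums over the components, so the learning curves add and $D_j$ has exponent $\rho_j$.
\end{proof}

%-------------------------------------------------------------------------
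\section{Conclusions}

On a fixed VC problem, the gains of two risk minimizers over the exponent $1/2$ can differ by the factor $1+2d(\kappa-1)$, and by no more as long as the slower exponent is below one. With infinite U data, the PN, PU and NU exponents are unrelated. The ranking in \citep{niu16} therefore cannot be extended from guarantees to learning curves without further assumptions. Our tree examples have many classifiers of minimal risk, which the bounds of \citep{niu16} allow, and we do not claim that such examples are typical. We have not determined the best dependence on $\chi$ in comparisons against PN learning.

%-------------------------------------------------------------------------
%-------------------------------------------------------------------------
\appendix
\section{Proofs}
\label{sec:proofs}

We prove Lemmas~\ref{lem:harnack} and \ref{lem:clt}, then Theorem~\ref{thm:main}, and finally Lemma~\ref{lem:tree}. Throughout, $n$ is large and $C$ is a constant that may change from line to line. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-B})$ for every $B$. A sum of polynomially many uniformly negligible terms is negligible.

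\subsection{Proof of Lemma~\ref{lem:harnack}}

Let $\psi$ be a product of Gibbs weights times a constant in $(0,1]$. Put $h(x)=\bE\psi(x+\Sigma^{1/2}G)$, where $G$ is standard Gaussian. We claim that
\begin{equation}
  \label{eq:two}
  \nabla^2h\preceq\nabla h\nabla h^\top/h,\qquad
  \nabla h^\top\Sigma\,\nabla h\le2h^2\ln(1/h).
\end{equation}
The first inequality says that $h$ is log-concave. It holds because marginals of log-concave functions are log-concave \citep{prekopa73}. For the second, let $\mu$ be the mean of $G$ after its law is reweighted by $\psi(x+\Sigma^{1/2}G)/h(x)$. Integration by parts gives $\mu=\Sigma^{1/2}\nabla h/h$. Jensen's inequality and $\psi\le1$ give $e^{|\mu|^2}\le\bE e^{\langle\mu,G\rangle}/h=e^{|\mu|^2/2}/h$, which is the claim.

Now let $\Theta=\Sigma-\Sigma'$ and $\Sigma_s=\Sigma'+s\Theta$ for $0\le s\le1$. Define $h_s$ as above from $\psi=w_j$ and $\Sigma_s$. Since $0\preceq\Theta\preceq(\kappa-1)\Sigma'$, we have $(1+s(\kappa-1))\Theta\preceq(\kappa-1)\Sigma_s$. The heat equation and \eqref{eq:two} give
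\[ \partial_sh_s=\tfrac12\tr(\Theta\nabla^2h_s)\le\frac{\kappa-1}{1+s(\kappa-1)}\,h_s\ln(1/h_s). \]
So $(1+s(\kappa-1))\ln(1/h_s(0))$ is nondecreasing in $s$. Compare $s=0$ with $s=1$. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}

\paragraph{An expansion}
For a word $\alpha=(i_1,\dots,i_k)$ in $\{1,\dots,N\}$ of length $|\alpha|=k\ge0$, put
\[ \psi_\alpha=2^{-k-1}w_jw_{i_1}\cdots w_{i_k},\qquad
   c_\alpha(y)=e^{y_j/\delta}\prod\nolimits_{l\le k}(2-e^{y_{i_l}/\delta}). \]
If $\|y\|_\infty\le L$, a geometric series gives
\begin{equation}
  \label{eq:expand}
  w_j(x+y)=\frac{w_j(x)e^{y_j/\delta}}{2-\sum_iw_i(x)(2-e^{y_i/\delta})}
  =\sum\nolimits_\alpha c_\alpha(y)\psi_\alpha(x).
\end{equation}
For such $y$ we have $|\ln c_\alpha(y)|\le2(k+1)L/\delta$. In particular, $|c_\alpha(y)-1|\le CL^{-6}$ for $k\le L^2$.

Write $\partial_y$ for the derivative in $x$ in the direction $y$. For every $y$, we have $|\partial_y\ln w_i|\le2\|y\|_\infty/\delta$ and $|\partial_y^2\ln w_i|\le\|y\|_\infty^2/\delta^2$. Therefore
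\[ \sum\nolimits_{|\alpha|=k}|\partial_y^2\psi_\alpha|\le5(k+1)^22^{-k-1}\|y\|_\infty^2/\delta^2. \]
So \eqref{eq:expand} may be differentiated twice in $x$, and the words longer than $L^2$ contribute negligibly below.

\paragraph{One step}
Fix $t\ge1/2$. Let $u(x)=\bE w_j(x+Z_t)$ and $u_\alpha(x)=\bE\psi_\alpha(x+Z_t)$, so that $u=\sum_\alpha u_\alpha$. Let $\cL=\tr(\Sigma\nabla^2)$. By \eqref{eq:expand} and Taylor's formula, for $\|y\|_\infty\le L$,
\[ u(x+y)-u(x)-\partial_yu(x)-\tfrac12\partial_y^2u(x)
   =\sum\nolimits_\alpha\partial_y^2u_\alpha(x)\int_0^1(1-s)\big(c_\alpha(sy)-1\big)\,ds. \]
The first part of \eqref{eq:two} gives $|\partial_y^2u_\alpha|\le2(\partial_yu_\alpha)^2/u_\alpha-\partial_y^2u_\alpha$.

Let $Y$ be either one summand $X$ of $S$, in which case we set $\lambda=1$, or $Z_\lambda$ with $\lambda=1\pm\eta$. The event $\|Y\|_\infty>L$ contributes negligibly to the expected remainder, which is always at most $C\|Y\|_\infty^2$. Taking expectations and using the second part of \eqref{eq:two},
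\[ \big|\bE u(x+Y)-u(x)-\tfrac\lambda2\cL u(x)\big|
   \le CL^{-6}\sum_{|\alpha|\le L^2}\Big(\frac4t\,u_\alpha\ln\frac1{u_\alpha}-\cL u_\alpha\Big)+\negl. \]
There are at most $e^{CL^3}$ words in this sum. We use the inequality $z\ln(1/z)\le Tz+e^{-T}$. With $T=L^4$, it bounds the sum by $4L^4u/t-\cL u+\negl$. With $T=L^2$ and \eqref{eq:two} for $u$, it shows that
\[ H:=2L^2u/t-\cL u\ge-\negl. \]
The remainder is thus at most $CL^{-6}H+CL^{-2}u/t+\negl$. Subtract the expansions for $X$ and for $Z_{1\pm\eta}$. Since $\eta=L^{-4}$,
\begin{equation}
  \label{eq:step}
  \pm\big[\bE u(x+X)-\bE u(x+Z_{1\pm\eta})\big]
  \ge\Big(\frac\eta2-\frac C{L^6}\Big)H-\frac{Cu(x)}{L^2t}-\negl
  \ge-\frac{Cu(x)}{L^2t}-\negl,
\end{equation}
uniformly in $x$, $t$ and $b$. Also $u(x)\le2\bE u(x+Y)$, because a shift with $\|y\|_\infty\le L$ changes $w_j$ by a factor of at most $e^{2L/\delta}$.

\paragraph{All steps}
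Let $\lambda=1\pm\eta$. For $0\le k\le n$, let $I_k=\bE w_j(X_1+\dots+X_{n-k}+Z_{\lambda(k+1)})$, with independent terms. Apply \eqref{eq:step} with $t=\lambda k$ and $x=X_1+\dots+X_{n-k}$. For $\lambda=1+\eta$ this gives
\[ I_k\le\big(1+C/(L^2k)\big)I_{k-1}+\negl. \]
For $\lambda=1-\eta$ it gives the same with $I_k$ and $I_{k-1}$ exchanged. The product of the factors over $k\le n$ is $1+o(1)$. Finally, $I_0$ and $I_n$ differ from $\bE w_j(S)$ and $\bE w_j(Z_{\lambda n})$ only by one extra summand $Z_\lambda$. Removing it costs a factor $1+o(1)$ and a negligible term. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We use one standard estimate. Under \eqref{eq:entropy}, for every design and every $n^{-1/2}\le\epsilon\le1$, outside an event of negligible probability,
\begin{equation}
  \label{eq:osc}
  \sup\big\{|S_n(g)-S_n(g')| : \|f_g-f_{g'}\|_{L_2(p)}\le\epsilon\big\}\le C(\epsilon\sqrt n\,L+L^2).
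\end{equation}
Indeed, $p_\pm\le Cp$. So the part of this supremum due to each sample has mean at most $C(\epsilon\sqrt{nL}+L)$ \citep[Corollary~5.1]{cck14}. It exceeds twice its mean by more than $C(\epsilon\sqrt{nz}+z)$ with probability at most $e^{-z}$ \citep{bousquet02}. Take $z=L^2$.

\paragraph{Choice of a scale}
Let $m=\lceil cn/4\rceil$. Let $\hat g$ be the minimizer of $D$ at $n$, and $\hat g'$ that of $D'$ at $m$, with processes $S_n$ and $S'_m$. Put $b(g)=n\Delta(g)\in[0,n]$ and $M=\bE b(\hat g)\ge L^{13}$. There is $r\in[M/2,n]$ with
\begin{equation}
  \label{eq:scale}
  P:=\Pr[b(\hat g)\ge r]\ge M/(2rL),
\end{equation}
since otherwise $M\le M/2+\int_{M/2}^nM/(2rL)\,dr<M$. In particular, $P\ge1/n$. We have $b(\hat g)\le S_n(\hat g)+1$ and $S_n(g^*)=0$, so \eqref{eq:osc} with $\epsilon=1$ forces $r\le CL\sqrt n$.

Partition $\cG$ into $N\le C(L^2\sqrt n/r)^\gamma$ cells of $L_2(p)$-diameter at most $r/(L^2\sqrt n)$. By \eqref{eq:osc}, outside a negligible event, $S_n$ and $S'_m$ vary by at most $Cr/L=o(r)$ within each cell. Let $b_j$ be the infimum of $b$ on cell $j$, and choose $g_j$ in that cell with $b(g_j)\le b_j+1$. Let $S=(S_n(g_j))_j$ and $S'=(S'_m(g_j))_j$, with coordinates $S_j$ and $S'_j$. Call cell $j$ \emph{high} if $b_j>r/2$, and \emph{low} otherwise.

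\paragraph{Softening}
With $\eta=L^{-4}$ and $\eta'=(\ln m)^{-4}$, define
\[ \beta=\sqrt{\frac{(1-\eta)n}{(1+\eta')cm}}\to\frac2c,\qquad \theta=\frac{\beta m}n\to\frac12. \]
Take the Gibbs weights with temperature $\delta=L^{10}$ and offsets $\tilde b_j=\theta b_j+(r/8)1\{j\text{ high}\}$. Put $\Psi=\sum_{j\text{ high}}w_j$. Note that $Ne^{-r/(9\delta)}$ is negligible.

Suppose that $b(\hat g)\ge r$, that $\hat g$ lies in cell $j$, and that the variation within cells is $o(r)$. Since $\hat g$ maximizes $S_n-b$ within $1$,
\[ S_j-b(\hat g)\ge S_i-b_i-o(r)\quad\text{for all }i. \]
Taking $i=j$ gives $b_j\ge r-o(r)$, so $j$ is high. For every low $i$, using $b_j\le b(\hat g)$,
\[ (S_j-\tilde b_j)-(S_i-\tilde b_i)\ge(1-\theta)(b_j-b_i)-r/8-o(r)\ge r/9. \]
So $\Psi(S)\ge1-\negl$ on this event, and
\begin{equation}
  \label{eq:in}
  \bE\Psi(S)\ge P-\negl.
\end{equation}

Next, $\hat g'$ maximizes $\beta S'_m-\theta b$ within $\beta$. If $b(\hat g')\le r/2$, its cell $i$ is low. Outside a negligible event, $\beta S'_j-\tilde b_j\le\beta S'_i-\tilde b_i-r/9$ then holds for all high $j$, so that $\Psi(\beta S')$ is negligible. Hence
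\begin{equation}
  \label{eq:out}
  \Pr[b(\hat g')>r/2]\ge\bE\Psi(\beta S')-\negl.
\end{equation}

\paragraph{Transfer}
Regard $\Sigma_D$ and $\Sigma_{D'}$ as matrices on the $f_{g_j}$. Let $Z$ and $Z'$ be centered Gaussian vectors with covariances
\[ (1-\eta)n\Sigma_D\quad\text{and}\quad\beta^2(1+\eta')m\Sigma_{D'}=(1-\eta)n\Sigma_{D'}/c. \]
The functions $x\mapsto w_j(\beta x)$ are Gibbs weights with temperature $\delta/\beta\ge(\ln m)^9$. So Lemma~\ref{lem:clt}, used at $n$ and at $m$, gives
\[ \bE\Psi(S)\le2\bE\Psi(Z)+\negl,\qquad \bE\Psi(Z')\le2\bE\Psi(\beta S')+\negl. \]
By \eqref{eq:kappa}, Lemma~\ref{lem:harnack} and Jensen's inequality,
\[ \bE\Psi(Z')\ge\sum\nolimits_{j\text{ high}}(\bE w_j(Z))^\kappa\ge N^{1-\kappa}(\bE\Psi(Z))^\kappa. \]
Combine these with \eqref{eq:in} and \eqref{eq:out}. Since $N$ and $1/P$ are polynomially bounded, the negligible terms are absorbed, and $n\cE_{D'}(m)\ge rN^{1-\kappa}P^\kappa/C$. Inserting the bound on $N$ and \eqref{eq:scale},
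\[ \sqrt n\,\cE_{D'}(m)\ge L^{-C}\Big(\frac M{\sqrt n}\Big)^\kappa\Big(\frac r{\sqrt n}\Big)^{(\gamma-1)(\kappa-1)}. \]
Finally, use $r\ge M/2$, $\gamma\ge1$ and $M/\sqrt n=\sqrt n\,\cE_D(n)$. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}

Constants may now depend on the problem, and $c_1>0$ denotes a small one. Let $K$ be the least $k$ with $m_k\le n^{-2s}$, and let $\sigma_k=\sqrt{m_k/n}$. Then $K$ is of order $\sqrt L$, and $\sigma_{k+1}\le2^{-k/2}\sigma_k$. For $|k-K|\le2$, both $\sigma_k$ and $t_k$ are $n^{-1/2-s+o(1)}$, which exceeds $n^{-1+c_1}$. Since $t_k/\sigma_k=\sqrt n\,m_k^{1/(4s)}$,
\begin{equation}
  \label{eq:levels}
  t_K\le\sigma_K,\qquad t_k\ge L^2\sigma_k\quad(k\le K-2).
\end{equation}
The product of $2^k$ over all $k\le K$ of a given parity is $n^{s+o(1)}$. It therefore suffices to show that
\[ \cE_D(n)=n^{o(1)}\,t_K\,\Pi,\qquad\text{where }\ \Pi=\prod\nolimits_{k\le K}2^{-dk(\tau_k-1)_+}. \]

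\paragraph{Scores}
The \emph{score} $T_e$ is the decrease of the estimated risk when both twins of $e$ are flipped. Condition on the samples with each pair of twins merged into one point. The scores are then independent, and each is a sum of independent fair signs with coefficients $O(1/n)$. By Bernstein's inequality, outside a negligible event the conditioning has two properties at all levels $k\le K$.
\begin{itemize}
  \item The variance of $T_e$ is $(1+O(n^{-c_1}))\sigma_k^2\langle v,\xi_k\rangle$ for a go edge, and the same with $\zeta_k$ for a stop edge.
  \item Flipping a point $e^\circ$ raises the estimated risk by an amount in $[t_k/2,2t_k]$.
\end{itemize}
All probabilities about scores below are conditional on such an outcome. Hoeffding's inequality gives Gaussian upper tails with these variances. The Berry--Esseen theorem gives Gaussian tail probabilities up to an error $O(n^{-c_1})$, which is far smaller than $2^{-CK}$.

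We also discard a negligible event outside which two more properties hold. First, $|T_e|\le CL\sigma_k$ at all levels $k\le K$. Second, for every $k\le K$ and every path,
\begin{equation}
  \label{eq:deep}
  \text{flipping its points of levels above $k$ lowers the estimated risk by at most }CL\sigma_{k+1}.
\end{equation}
This is \eqref{eq:osc} for the class of initial segments of paths, which has VC dimension one: the points in question have mass $O(m_{k+1})$, and flipping them does not lower the true risk. Put
\[ V_k=\max\{\langle v,\xi_k\rangle,\langle v,\zeta_k\rangle\},\qquad h_k=\sigma_k\sqrt{2kV_k\ln2}. \]

\paragraph{Lower bound}
Fix one copy, and a path $\omega$ in it that ends with a trap of level $K$. For constants $B<B'$, let $E_\omega$ be the event that, at each level $k\le K$,
\begin{enumerate}
  \item[(a)] the edge of $\omega$ has score at least $h_k+B'\sigma_k$;
  \item[(b)] its siblings have scores at most $h_k+B\sigma_k$;
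  \item[(c)] all other edges of the copy have scores at most $Bk\sigma_k$.
\end{enumerate}
By a union bound, (b) or (c) fails with probability at most
\[ \sum\nolimits_k\big(Ce^{-c_1B\sqrt k}+2^{1+k(k+1)/2}e^{-c_1B^2k^2}\big), \]
which is below $1/2$ for large $B$. Independently, (a) holds at level $k<K$ with probability at least $2^{-k\max\{\tau_k,1\}-C\sqrt k}$, and at level $K$ with probability at least $2^{-CK}$. There are $\prod_{k<K}2^k$ choices of $\omega$, and the events $E_\omega$ are disjoint by (a) and (b). The copies are independent and $K^{3/2}=o(L)$. So with probability at least $n^{-o(1)}\Pi$, some $E_\omega$ holds in every copy.

On $E_\omega$, consider a path that leaves $\omega$ at level $k$. By (b), (c) and \eqref{eq:deep}, its part from level $k$ on lowers the estimated risk by at most
\[ h_k+B\sigma_k+\sum\nolimits_{k<i\le K}Bi\sigma_i+CL\sigma_{K+1}\le h_k+CB\sigma_k. \]
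By (a) and \eqref{eq:levels}, the corresponding part of $\omega$ lowers it by at least $h_k+(B'-2)\sigma_k$. For large $B'$, the path $\omega$ thus beats every other path of its copy by more than $1/n$. The $d$ winning paths have the same length, so $\hat g$ chooses them and $\Delta(\hat g)=dt_K$. Hence $\cE_D(n)\ge n^{-o(1)}t_K\Pi$.

\paragraph{Upper bound}
By \eqref{eq:levels}, replacing a trap of level $k\le K-2$ by a sibling stop edge lowers the estimated risk by more than $1/n$. So $\Delta(\hat g)=0$ unless $\hat g$ has length at least $K-1$, and in that case $\Delta(\hat g)\le dt_{K-1}=n^{o(1)}t_K$. It remains to bound the probability of that case.

Fix a small $\epsilon>0$, and consider a level $k$ with $\sqrt K\le k\le K-2$. Choose an edge type, go or stop, that attains $V_k$. Each inner node of depth $k-1$ has at least $2^k-1$ edges of this type that are not traps. Each of them has score at least $(1-\epsilon)h_k$ with probability at least $2^{-(1-\epsilon)k}$. The probability that none does is at most $\exp(-2^{\epsilon k-1})$, which is negligible. So we may assume that every such node has one.

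Suppose that $\hat g$ has length at least $K-1$. Compare it with the classifier that shares its first $k-1$ edges and then takes these high-scoring edges. If they are go edges, let it stop at level $k+1$ without a trap. By \eqref{eq:deep} and $L\sigma_{k+1}=o(h_k)$, the $d$ go edges of $\hat g$ at level $k$ must have total score at least $d(1-2\epsilon)h_k$.

For a fixed $d$-tuple of paths of go edges, this happens with probability at most $2^{-dk(1-5\epsilon)\max\{\tau_k,1\}}$, independently over $k$. There are at most $\prod_{k\le K}2^{dk}$ such tuples of length $K-2$. The omitted levels change the product by a factor $2^{O(K)}=n^{o(1)}$. By a union bound, $\hat g$ has length at least $K-1$ with probability at most $n^{C\epsilon}\Pi$. Letting $\epsilon\to0$ completes the proof. \qed

\end{document}
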